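# A Short Proof of Exact Time Series Classification under Warping Distortions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nearest neighbor rules are a standard tool for classifying time series that are observed up to a deformation of time. Aldroubi, Díaz Martín, Medri, Pas, Rohde and Rubaiyat studied classes generated by warping templates. Their main theorem says that, with one training sample per template, continuous dynamic time warping (CDTW) classifies every signal correctly, and a transport divergence $d_T$ has the correct class among its minimizers. We give a short, self-contained proof. It rests on the observation that a class contains the constant-speed parametrization of each of its members, which removes the need to prove that the warping relation is transitive. The proof does not assume that an optimal warping path exists. An appendix recovers transitivity and shows that $d_T$ also classifies exactly.

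## 1 Introduction

Two recordings of the same phenomenon often differ mainly in their timing. Distance-based methods for Time Series Classification (TSC) deal with this by aligning signals before comparing them, most commonly by Dynamic Time Warping (DTW) [2]. Aldroubi et al. [1] gave this practice a precise model, in which a class consists of the warped versions of finitely many templates. Their main result [1, Theorem 4.0.2] gives guarantees for the nearest neighbor (1-NN) rule with two divergences: a continuous version of DTW, and a faster divergence $d_T$ built from optimal transport.

The proof in [1], the only one we know of, has three parts. The first shows that the warping relation is transitive, by building exact alignments across the flat regions of two warps and checking continuity at each junction. The second analyzes the set where a path of zero cost stops moving. The third splits the integral defining $d_T$ along flat regions. The second part assumes that the infimum defining CDTW is attained [1, Theorem 3.2.2], and this is not verified when it is applied to classification.

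Our argument uses classical tools. Constant-speed parametrizations and the compactness of curves of bounded length are textbook material [3, Section 2.5]. Constant-speed curves represent warping orbits in elastic shape analysis [4, 5], and cumulative variation has been used to register functional data [6]. Condensed forms play a similar role for discrete DTW [7]. Writing the CDTW cost in $\ell^1$ arc length is standard [8, Lemma 1], and the fact that an exact alignment matches cumulative variations appears in [1, Section 3.3]. For merely continuous warps, Fahrenberg and Raussen [9] proved transitivity and the density of invertible warps. The construction in our appendix is a finite case of their Proposition 2.16. No result from these works is needed below.

In this article we attach to each signal its constant-speed parametrization, which we call its *profile*. The profile is itself an admissible signal, and it lies in the same class as the original. Hence signals from different classes cannot share a profile. It remains to show that CDTW vanishes exactly when profiles agree. Since CDTW is an infimum, approximate alignments suffice for this, and they have a one-line formula.

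**Summary of contributions:**

- We show that CDTW vanishes if and only if the profiles agree, with no attainment hypothesis. The vanishing of $d_T$ then follows from a pointwise identity (Theorem 4.1).
- We deduce the main theorem of [1] without any of the three arguments described above (Theorem 4.2).
- As a complement, we recover transitivity and strengthen the guarantee for $d_T$ to exact classification (Proposition 6.1).

**Organization of the paper:** Sections 2 and 3 fix the notation and the model. Section 4 states the theorems and Section 5 proves them. The appendix, Section 6, is not used in those proofs.

**Keywords:** Time Series Classification, Continuous Dynamic Time Warping, Optimal Transport, Total Variation.

## 2 Preliminaries

### 2.1 Signals and warps

A *signal* is a continuous function $s:[0,1]\to\mathbb R$ with *breakpoints* $0=a_0<\dots<a_k=1$ such that, on each *piece* $(a_{j-1},a_j)$, the function $s$ is $C^1$ and $s'$ is everywhere positive, everywhere negative, or identically zero.

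These are the functions of the class $C^1_{FF}$ in [1]: continuous, $C^1$ off a finite set, and with $\{s'=0\}$ having finitely many components. Indeed, the exceptional points and the endpoints of those components serve as breakpoints, and the converse is clear. Derivatives may be unbounded. Calculus identities are applied on compact subintervals of the pieces and extended by monotone convergence.

The set $\mathcal G$ of *warps* consists of the non-decreasing signals $g$ with $g(0)=0$ and $g(1)=1$. Merging breakpoints shows that $\mathcal G$ is convex. If $g\in\mathcal G$ has positive derivative on every piece, then $g^{-1}\in\mathcal G$ by the inverse function theorem.

### 2.2 Variation and one-dimensional transport

For $f:[0,1]\to\mathbb R$, let
$$V_f(t)=\sup\Big\{\sum_i|f(t_i)-f(t_{i-1})| \;:\; 0\le t_0\le\dots\le t_n\le t\Big\}.$$
A non-decreasing surjection $x:[0,1]\to[0,1]$ maps the finite non-decreasing sequences in $[0,t]$ onto those in $[0,x(t)]$. Therefore
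$$V_{f\circ x}=V_f\circ x. \tag{1}$$

A signal $s$ is monotone on each piece, so $V_s(t)=\int_0^t|s'|<\infty$. For non-constant $s$ we write
$$F_s=V_s/V_s(1),$$
which is the distribution function of the density $|s'|/\|s'\|_1$. For constant $s$ we set $F_s=\mathrm{id}$.

The generalized inverse of $F\in\mathcal G$ is $F^\dagger(u)=\inf\{t:F(t)>u\}$, with $\inf\emptyset=1$. By continuity, this is the last point at which $F$ equals $u$, so
$$F\circ F^\dagger=\mathrm{id}. \tag{2}$$

## 3 Model Class and Classification Problem

We recall the model and the two divergences of [1], and introduce the profile.

### 3.1 The model class

The *atomic class* of a template signal $\phi$ is
$$\mathbb S_\phi=\{\text{signals } s \;:\; s\circ g_1=\phi\circ g_2\text{ for some }g_1,g_2\in\mathcal G\}.$$
The class with label $c$ and templates $\phi^{(c)}_1,\dots,\phi^{(c)}_{M_c}$ is $\mathbb S^{(c)}=\bigcup_m\mathbb S_{\phi_m^{(c)}}$.

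**Problem 3.1** (Classification problem). Write $\mathrm{Class}(s)=c$ when $s\in\mathbb S^{(c)}$. Given a set $\mathcal T$ of signals whose classes are known, find $\mathrm{Class}(s)$ for a new signal $s\in\bigcup_c\mathbb S^{(c)}$.

For $\mathrm{Class}$ to be defined, classes with different labels must be disjoint, and this is understood throughout. As in [1], it is automatic unless one atomic class has been given two labels (see Section 6).

**Lemma 3.2** (Profile – Proof in Section 5.1). *Let $s$ be a signal. Then $F_s\in\mathcal G$, and there is a unique function $\hat s:[0,1]\to\mathbb R$, the profile of $s$, such that*
$$s=\hat s\circ F_s. \tag{3}$$
*The profile is Lipschitz and belongs to $\mathbb S_s$.*

### 3.2 The CDTW divergence

For signals $s$ and $\phi$,
$$\mathrm{CDTW}(s,\phi)=\inf_{g_1,g_2\in\mathcal G}\int_0^1|s\circ g_1-\phi\circ g_2|\,(g_1'+g_2')\,dt.$$
We call the integral the *cost* of the path $(g_1,g_2)$.

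### 3.3 The $d_T$ divergence

Let $g^s_\phi=F_\phi^\dagger\circ F_s$ be the optimal transport map between the distributions given by $F_s$ and $F_\phi$. It is non-decreasing, so it has a pointwise derivative almost everywhere. Define
$$d_T(s,\phi)=\Big(\int_0^1|s-\phi\circ g^s_\phi|^2\sqrt{(g^s_\phi)'}\;dt\Big)^{1/2}.$$
Our convention for $F_s$ extends the definition in [1] to constant signals.

## 4 Relation between $d_T$ and CDTW, and Exact Classification

**Theorem 4.1** (Zeros of CDTW – Proof in Section 5.2). *For all signals $s$ and $\phi$,*
$$\mathrm{CDTW}(s,\phi)=0\iff\hat s=\hat\phi.$$
*When these conditions hold, $d_T(s,\phi)=0$.*

The next statement is the main theorem of [1].

**Theorem 4.2** (Classification guarantees – Proof in Section 5.3). *In Problem 3.1, suppose that $\mathcal T$ contains at least one sample from each atomic class $\mathbb S_{\phi_m^{(c)}}$. Then, for every $s\in\bigcup_c\mathbb S^{(c)}$,*
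$$\mathrm{Class}\Big(\operatorname*{arg\,min}_{r\in\mathcal T}\mathrm{CDTW}(s,r)\Big)=\{\mathrm{Class}(s)\} \tag{4}$$
*and*
$$\mathrm{Class}(s)\in\mathrm{Class}\Big(\operatorname*{arg\,min}_{r\in\mathcal T}d_T(s,r)\Big). \tag{5}$$

Here $\arg\min$ is the set of all minimizers. Thus (4) says that the 1-NN rule with CDTW is correct however ties are broken.

## 5 Proofs

### 5.1 The profile

*Proof of Lemma 3.2.* If $s$ is constant, then $\hat s=s$ and all claims are clear. Otherwise put $L=V_s(1)>0$. On each piece $F_s'=|s'|/L$, so $F_s\in\mathcal G$. Since $F_s$ is onto and
$$|s(t)-s(t')|\le L\,|F_s(t)-F_s(t')|,$$
equation (3) defines a unique function $\hat s$, and it is $L$-Lipschitz.

On each piece $s'=\pm LF_s'$ with a fixed sign, so $s$ is an affine function of $F_s$ there. Hence $\hat s$ is piecewise linear, and in particular a signal. Now (3), read as $\hat s\circ F_s=s\circ\mathrm{id}$, says that $\hat s\in\mathbb S_s$. ∎

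### 5.2 The CDTW and $d_T$ divergences

*Proof of Theorem 4.1.*

**Step 1: equal profiles give $\mathrm{CDTW}=0$.** Let $\hat s=\hat\phi$ have Lipschitz constant $L$. For $0<\varepsilon<1$, set
$$g_1=\big((1-\varepsilon)F_s+\varepsilon\,\mathrm{id}\big)^{-1},\qquad g_2=\big((1-\varepsilon)F_\phi+\varepsilon\,\mathrm{id}\big)^{-1}.$$
The warps being inverted have derivative at least $\varepsilon$ on every piece, so $g_1,g_2\in\mathcal G$. They also differ from $F_s$ and $F_\phi$, respectively, by at most $\varepsilon$. Hence $F_s\circ g_1$ and $F_\phi\circ g_2$ are both within $\varepsilon$ of the identity, and
$$|s\circ g_1-\phi\circ g_2|=|\hat s\circ F_s\circ g_1-\hat s\circ F_\phi\circ g_2|\le2L\varepsilon.$$
As $\int_0^1(g_1'+g_2')=2$, the cost is at most $4L\varepsilon$. Let $\varepsilon\to0$.

**Step 2: $\mathrm{CDTW}=0$ gives equal profiles.** Given $g_1,g_2\in\mathcal G$, put $\sigma=(g_1+g_2)/2\in\mathcal G$. The increment of $g_i$ over any interval lies between $0$ and twice that of $\sigma$. So $g_1=x\circ\sigma$ and $g_2=y\circ\sigma$, where $x$ and $y$ are non-decreasing $2$-Lipschitz maps of $[0,1]$ fixing $0$ and $1$. The substitution $u=\sigma(t)$ turns the cost into
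$$2\int_0^1|s\circ x-\phi\circ y|\,du. \tag{6}$$

By the Arzelà–Ascoli theorem, the non-decreasing $2$-Lipschitz maps of $[0,1]$ fixing $0$ and $1$ form a compact set in the uniform norm. The expression (6) is continuous in $(x,y)$, because $s$ and $\phi$ are uniformly continuous. So if $\mathrm{CDTW}(s,\phi)=0$, then (6) vanishes for some pair of such maps, and by continuity
$$s\circ x=\phi\circ y.$$

The maps $x$ and $y$ need not lie in $\mathcal G$, but they are non-decreasing and onto. If one signal is constant, both therefore equal the same constant, and we are done. Otherwise (1) gives $V_s\circ x=V_\phi\circ y$, and dividing by the value at $1$ gives $F_s\circ x=F_\phi\circ y=:w$. Then
$$\hat s\circ w=s\circ x=\phi\circ y=\hat\phi\circ w.$$
Since $w$ is onto, $\hat s=\hat\phi$.

**Step 3: equal profiles give $d_T=0$.** By (2) and (3), any two signals satisfy
$$\phi\circ g^s_\phi=\hat\phi\circ F_\phi\circ F_\phi^\dagger\circ F_s=\hat\phi\circ F_s. \tag{7}$$
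If $\hat\phi=\hat s$, the right-hand side is $s$, so $d_T(s,\phi)=0$. ∎

### 5.3 Solving the classification problem

*Proof of Theorem 4.2.* If $r\in\mathbb S_\phi$, the warps witnessing this form a path of zero cost. Theorem 4.1 and Lemma 3.2 then give
$$\hat r=\hat\phi\in\mathbb S_\phi. \tag{8}$$
So the members of an atomic class share one profile, and every class contains the profiles of its members.

Choose $r_0\in\mathcal T$ from an atomic class $\mathbb S_{\phi_m^{(c)}}$ containing $s$. Then $\hat r_0=\hat s$, so $\mathrm{CDTW}(s,r_0)=d_T(s,r_0)=0$ by Theorem 4.1. Thus $r_0$ minimizes both divergences, which proves (5).

Any minimizer $r$ of CDTW also satisfies $\mathrm{CDTW}(s,r)=0$, so $\hat r=\hat s$. This common profile belongs to the class of $r$ and to the class of $s$. The two classes are therefore the same, which proves (4). ∎

## 6 Appendix: Equivalence Relation and Exactness of $d_T$

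**Proposition 6.1.** *For signals $s$ and $\phi$, the following are equivalent:*

1. $\hat s=\hat\phi$;
2. $s\in\mathbb S_\phi$;
3. $d_T(s,\phi)=0$.

*Proof.* We have 2 ⇒ 1 by (8) and 1 ⇒ 3 by Theorem 4.1. Neither fact uses disjointness of classes.

For the converses, let $0=u_0<\dots<u_n=1$ list the values of $F_s$ at the breakpoints of $s$ together with the values of $F_\phi$ at the breakpoints of $\phi$. Let $F$ be either $F_s$ or $F_\phi$, and write $F^{-1}(\{u_i\})=[p_i,q_i]$. The interval $(q_{i-1},p_i)$ contains no breakpoint and $F$ is not constant on it, so $F'>0$ there. Hence $F$ has a continuous inverse
$$R_i:[u_{i-1},u_i]\to[q_{i-1},p_i].$$
On $(u_{i-1},u_i)$ this inverse equals $F^\dagger$ and is $C^1$ with positive derivative.

*1 ⇒ 2.* We use the lifting idea of [9]. Fix $2n+2$ equally spaced nodes from $0$ to $1$, and let $w$ be the piecewise linear function with values $u_0,u_0,u_1,u_1,\dots,u_n,u_n$ at these nodes. Let $g$ take the values $p_0,q_0,p_1,q_1,\dots,p_n,q_n$ at the same nodes. Between nodes, let $g$ be affine where $w$ is constant, and equal to $R_i\circ w$ where $w$ rises from $u_{i-1}$ to $u_i$. Then $g\in\mathcal G$ and $F\circ g=w$.

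The function $w$ is the same for both choices of $F$. We thus obtain $g_1,g_2\in\mathcal G$ with
$$s\circ g_1=\hat s\circ w=\hat\phi\circ w=\phi\circ g_2.$$

*3 ⇒ 1.* On the interval where $u_{i-1}<F_s<u_i$, the map $g^s_\phi=F_\phi^\dagger\circ F_s$ is $C^1$ with positive derivative. By (7), $s-\phi\circ g^s_\phi$ is the continuous function $(\hat s-\hat\phi)\circ F_s$. So $d_T(s,\phi)=0$ forces $\hat s=\hat\phi$ on each $(u_{i-1},u_i)$, and hence on $[0,1]$ by continuity. ∎

The proposition has two consequences. First, the relation $s\in\mathbb S_\phi$ is equality of profiles, so it is an equivalence relation and distinct atomic classes are disjoint. This recovers [1, Proposition 3.1.2] and justifies the remark after Problem 3.1. Second, $d_T$ and CDTW vanish on the same pairs of signals. Therefore (4) also holds with $d_T$ in place of CDTW, which strengthens (5).

## References

[1] A. Aldroubi, R. Díaz Martín, I. Medri, K. E. Pas, G. K. Rohde, and A. H. M. Rubaiyat, "An efficient transport-based dissimilarity measure for time series classification under warping distortions," arXiv:2505.05676, 2025.

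[2] H. Sakoe and S. Chiba, "Dynamic programming algorithm optimization for spoken word recognition," *IEEE Transactions on Acoustics, Speech, and Signal Processing*, vol. 26, no. 1, pp. 43–49, 1978.

[3] D. Burago, Y. Burago, and S. Ivanov, *A Course in Metric Geometry*. American Mathematical Society, 2001.

[4] S. Lahiri, D. Robinson, and E. Klassen, "Precise matching of PL curves in $\mathbb R^N$ in the square root velocity framework," arXiv:1501.00577, 2015.

[5] M. Bruveris, "Optimal reparametrizations in the square root velocity framework," arXiv:1507.02728, 2015.

[6] A. Chakraborty and V. M. Panaretos, "Functional registration and local variations: Identifiability, rank, and tuning," arXiv:1702.03556, 2017.

[7] B. Jain, "Making the dynamic time warping distance warping-invariant," arXiv:1903.01454, 2019.

[8] K. Buchin, A. Nusser, and S. Wong, "Computing continuous dynamic time warping of time series in polynomial time," arXiv:2203.04531, 2022.

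[9] U. Fahrenberg and M. Raussen, "Reparametrizations of continuous paths," arXiv:0706.3560, 2007.
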